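# A Sharp Convergence Threshold for Broyden Quasi-Newton Methods for Composite Multiobjective Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quasi-Newton method of Peng and Yao, with Armijo backtracking, for composite multiobjective optimization problems. We replace its BFGS update by the Broyden update with a fixed parameter $\phi\in[0,1]$. The smooth parts of the objectives are $\mu$-strongly convex with $L$-Lipschitz gradients, where $\kappa=L/\mu>1$, and need not be twice differentiable. In dimension at least two, the method converges to a Pareto optimum for all such problems and all initial data if and only if
$$\phi\le \frac{4\kappa}{(\kappa+1)^2}.$$
Strictly below this threshold the convergence is R-linear. Above it, for every initial matrix in the plane, we construct a problem with a piecewise linear nonsmooth part on which the method takes unit steps, keeps its matrices uniformly positive definite, and converges to a nonstationary point. If the initial matrix is a large multiple of the identity, the nonsmooth part can be the $\ell_1$ norm. Smoothing these examples shows that above the threshold there is no uniform convergence rate, even for $C^\infty$ smooth parts.

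## 1 Introduction

This paper concerns the composite multiobjective optimization problem (CMOP)
$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x))^T,\qquad f_i=g_i+h_i. \tag{1}$$
Each $h_i:\mathbb R^n\to\mathbb R$ is convex. Each $g_i$ belongs to the class $\mathcal S_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $0<\mu<L$.

Descent methods for several objectives include the steepest descent method [4] and, for composite problems, the proximal gradient [15], Newton-type [1] and proximal quasi-Newton [10] methods. Peng and Yao [11] proposed a method with one BFGS matrix for each $g_i$ and an Armijo line search. Their theorem states that accumulation points are Pareto optimal if the $g_i$ are strongly convex and $C^2$ and the generated matrices are uniformly positive definite. They ask for convergence rates. Jiang [6] obtained superlinear convergence of a nonmonotone variant under the Dennis–Moré condition. For $h_i\equiv0$ and Wolfe steps, Prudente and Souza [14] proved R-linear convergence of BFGS on strongly convex problems without assumptions on the matrices.

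The argument in [11] treats the matrices as continuous functions of the iterate and does not use the form of the update. This raises the question of which updates actually give convergence. The natural family is the convex Broyden class, which joins BFGS ($\phi=0$) to DFP ($\phi=1$). For one smooth strongly convex objective and Wolfe steps, Byrd, Nocedal and Yuan [3] proved convergence for every $\phi<1$, whatever the condition number. Liu, Wang, Wen, Yuan and Zhang [8] recently showed that $\phi=1$ can fail.

We show that for (CMOP) the dividing line lies strictly inside the class, at
$$\phi_*=\frac{4\kappa}{(\kappa+1)^2},\qquad \kappa=\frac L\mu .$$
For $\phi\le\phi_*$, the whole sequence converges to a Pareto optimum at an explicit rate. Neither second derivatives nor a hypothesis on the generated matrices is needed (Theorem 4.1). For $\phi>\phi_*$, it can converge to a nonstationary point even though the matrix hypothesis of [11] holds (Theorem 5.1). For example, $\phi=1/2$ can fail as soon as $\kappa>3+2\sqrt2$, and BFGS is the only member of the class that is safe for every $\kappa$.

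The smooth part in our example is not $C^2$ near the limit, which is unavoidable when $\phi<1$ (Theorem 4.2). Within the $C^2$ setting of [11], however, $\phi_*$ is still the exact threshold for the existence of a uniform rate (Corollary 5.2).

The counterexample is the main contribution. We know of no earlier published failure of this method with $0<\phi<1$ on this class of problems. Its path zigzags across a kink, as in Wolfe's example for steepest descent [17]. As in [8], we construct the iterates first and the function afterwards. The failures in [7, 18] are of a different kind, since there BFGS is applied directly to a nonsmooth objective.

The positive half adapts the trace and determinant technique of Powell [12] and Byrd and Nocedal [2], which Griewank [5] used for Lipschitz gradients. At $\phi=\phi_*$ we use the idea, familiar from trust region methods [13], that linear growth of the matrices is harmless.

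Section 2 collects preliminaries, and Section 3 states the method. Section 4 proves convergence, Section 5 constructs the counterexamples, and Section 6 concludes.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, and inequalities between vectors are componentwise. Positive definite matrices are understood to be symmetric.

**Definition 2.1.** A point $x$ is a *Pareto optimum* if no $x'$ satisfies $F(x')\le F(x)$ and $F(x')\ne F(x)$. It is *Pareto stationary* if $\max_i f_i'(x;d)\ge0$ for all $d$.

Every Pareto optimum is Pareto stationary.

**Lemma 2.1** ([9, Section 2.1]). Let $g\in\mathcal S_{\mu,L}$ and $y=\nabla g(x+s)-\nabla g(x)$. Then
$$\mu\|s\|^2\le s^Ty,\qquad \|y\|^2\le L\,s^Ty,\qquad \|y\|^2+\mu L\|s\|^2\le(\mu+L)s^Ty .$$

The last inequality and the arithmetic–geometric mean inequality give the Kantorovich bound
$$\cos^2(s,y):=\frac{(s^Ty)^2}{\|s\|^2\|y\|^2}\ge\phi_*\qquad(s\ne0). \tag{2}$$

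We measure progress by the merit function used in [16],
$$U(x)=\sup_{x'}\min_i\,[f_i(x)-f_i(x')]\in[0,\infty).$$
For $m=1$ this is $f(x)-\min f$.

**Lemma 2.2.** If $F(x')\le F(x)$, then $\|x'-x\|^2\le 8U(x)/\mu$. Consequently, if $F(x^k)$ is nonincreasing and $U(x^k)\to0$, then $x^k$ converges to a Pareto optimum $x^*$, and $\|x^k-x^*\|^2\le8U(x^k)/\mu$.

**Proof.** Strong convexity gives $f_i(\frac{x+x'}2)\le f_i(x)-\frac\mu8\|x'-x\|^2$ for all $i$, which proves the first claim. Hence $\{x^k\}$ is a Cauchy sequence, and its limit satisfies $F(x^*)\le F(x^k)$ for all $k$. If $F(x')\le F(x^*)$, the first claim gives $x^k\to x'$, so $x'=x^*$. ∎

## 3 Quasi-Newton methods for (CMOP)

For a positive definite matrix $B$ and a pair $(s,y)$ with $s^Ty>0$, the Broyden update is
$$B^+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}+\phi\,(s^TBs)\,zz^T,\qquad z=\frac y{s^Ty}-\frac{Bs}{s^TBs}. \tag{3}$$
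For $\phi\in[0,1]$, the matrix $B^+$ is positive definite and $B^+s=y$. It does not change when $(s,y)$ is multiplied by a nonzero scalar.

**Algorithm 3.1.**

*Step 1.* Choose $\phi\in[0,1]$, $\rho,\zeta\in(0,1)$, a point $x^0$ and positive definite matrices $B_1^0,\dots,B_m^0$. Set $k=0$.

*Step 2.* Let $d^k$ be the minimizer and $\alpha_k$ the minimum value of $\max_i\theta_i^k(d)$, where
$$\theta_i^k(d)=\nabla g_i(x^k)^Td+\tfrac12d^TB_i^kd+h_i(x^k+d)-h_i(x^k).$$

*Step 3.* Stop if $d^k=0$.

*Step 4.* Let $\lambda_k$ be the largest $\lambda\in\{1,\zeta,\zeta^2,\dots\}$ such that $f_i(x^k+\lambda d^k)\le f_i(x^k)+\rho\lambda\alpha_k$ for all $i$.

*Step 5.* Put $s^k=\lambda_kd^k$, $x^{k+1}=x^k+s^k$ and $y_i^k=\nabla g_i(x^{k+1})-\nabla g_i(x^k)$. Obtain $B_i^{k+1}$ from $B_i^k$ and $(s^k,y_i^k)$ by (3). Increase $k$ by one and return to Step 2.

For $\phi=0$ this is the method of [11]. When $d^k\neq0$, write
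$$q_i^k=\frac{(d^k)^TB_i^kd^k}{\|d^k\|^2},\qquad Z_i^k=\frac{\|B_i^kd^k\|^2}{(d^k)^TB_i^kd^k},\qquad M_k=\max\Big\{1,\ \max_i \frac{Z_i^k}\mu\Big\}.$$

**Lemma 3.1.** If $d^k=0$, then $U(x^k)=0$. Otherwise:

(i) $\frac12\min_iq_i^k\,\|d^k\|^2\le-\alpha_k$ and $U(x^k)\le M_k|\alpha_k|$;

(ii) $\lambda_k\ge\zeta\min\{1,\min_iq_i^k/L\}$;

(iii) $U(x^{k+1})\le U(x^k)-\rho\lambda_k|\alpha_k|\le e^{-\rho\lambda_k/M_k}\,U(x^k)$.

**Proof.** Drop the index $k$. The optimality condition for a maximum of convex functions provides weights $w_i\ge0$, with sum one, such that
$$\alpha=\sum_iw_i\theta_i(d),\qquad -\nabla g_w(x)-B_wd\in\partial h_w(x+d).$$
Here the subscript $w$ denotes the weighted sum. Adding the subgradient inequality for $h_w$ at $x+d$ to the strong convexity inequality for $g_w$ at $x$ gives, for every $e\in\mathbb R^n$,
$$f_w(x+e)-f_w(x)\ge\alpha+\tfrac12d^TB_wd-e^TB_wd+\tfrac\mu2\|e\|^2 .$$
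Taking $e=0$ yields $\frac12d^TB_wd\le-\alpha$. Minimizing the right-hand side over $e$ yields
$$U(x)\le|\alpha|-\tfrac12d^TB_wd+\frac{\|B_wd\|^2}{2\mu}.$$
This bound vanishes if $d=0$. Otherwise (i) follows from
$$\|B_wd\|^2\le\sum_iw_i\|B_id\|^2\le\mu M\,d^TB_wd .$$

For $0<\lambda\le1$, convexity of $h_i$ gives
$$f_i(x+\lambda d)-f_i(x)\le\lambda\alpha-\tfrac\lambda2(q_i-\lambda L)\|d\|^2 .$$
Thus every trial step with $\lambda\le\min_iq_i/L$ is accepted, which proves (ii).

Finally, every $f_i$ decreases by at least $\rho\lambda_k|\alpha_k|$, and therefore so does $U$. Together with (i), this proves (iii). ∎

**Remark 3.1.** If the algorithm stops, it does so at a Pareto optimum, by Lemma 2.2. We then regard the sequence as constant from that index on. Only steps with $d^k\ne0$ need to be considered below.

## 4 Convergence analysis

**Lemma 4.1.** Let $q=s^TBs/\|s\|^2$ and $Z=\|Bs\|^2/s^TBs$. The update (3) satisfies
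$$\operatorname{tr}B^+\le\operatorname{tr}B+\frac{\|y\|^2}{s^Ty}-\Big(1-\frac{\phi}{\cos^2(s,y)}\Big)Z. \tag{4}$$
If $\phi<1$ and (2) holds, there is also a constant $C=C(\phi,\kappa)$ such that
$$\operatorname{tr}B^+\le\operatorname{tr}B+\frac{\|y\|^2}{s^Ty}-\frac{1-\phi}2Z+Cq. \tag{5}$$

**Proof.** Normalize $\|s\|=1$. Write $y/s^Ty=s+\hat y$ and $Bs/q=s+\hat b$, with $\hat y,\hat b\perp s$. Then $1+\|\hat y\|^2=1/\cos^2(s,y)$ and $Z=q(1+\|\hat b\|^2)$. Moreover,
$$\operatorname{tr}B^+=\operatorname{tr}B+\frac{\|y\|^2}{s^Ty}-Z+\phi q\|\hat y-\hat b\|^2 .$$
Inequality (4) follows from $(\|\hat y\|+\|\hat b\|)^2\le(1+\|\hat y\|^2)(1+\|\hat b\|^2)$. Under (2), $\hat y$ is bounded, so Young's inequality gives $\phi\|\hat y-\hat b\|^2\le\frac{1+\phi}2\|\hat b\|^2+C$. This proves (5). ∎

Put $\chi=\zeta(4\kappa)^{-m}$. Fix a positive integer $k_0$ such that, for all $i$,
$$\operatorname{tr}B_i^0\le k_0L,\qquad \det\big(I+L(B_i^0)^{-1}\big)\le2^{k_0}.$$
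For $B_i^0=LI$ one may take $k_0=n$.

**Lemma 4.2.** For every $\phi\in[0,1]$ and $N\ge k_0$, we have $\prod_{k<N}\lambda_k\ge\chi^N$ and
$$U(x^{2N})\le U(x^N)\exp\Big(-\frac{\rho\chi^2N}{\max_{k<2N}M_k}\Big). \tag{6}$$

**Proof.** Consider one update for one objective, with $q$ as in Lemma 4.1. Put
$$\tilde B=B-\frac{Bss^TB}{s^TBs}\succeq0,\qquad \hat B=\tilde B+\frac{yy^T}{s^Ty}.$$
The BFGS determinant formula gives $\det\hat B=\det B\cdot s^Ty/s^TBs\ge(\mu/q)\det B$. Since $\|y\|^2\le Ls^Ty$, the rank-one determinant formula gives
$$\det(\hat B+LI)\le2\det(\tilde B+LI)=2\det(B+LI)\Big(1-\frac{s^TB(B+LI)^{-1}Bs}{s^TBs}\Big).$$
By the Cauchy–Schwarz inequality, the last factor is at most $L/(q+L)$. As $B^+\succeq\hat B$, we obtain
$$\det\big(I+L(B^+)^{-1}\big)\le\frac{\det(\hat B+LI)}{\det\hat B}\le2\kappa\min\{1,q/L\}\det(I+LB^{-1}).$$
The left-hand side is at least one. Iterating therefore gives $\prod_{k<N}\min\{1,q_i^k/L\}\ge(4\kappa)^{-N}$ for each $i$. The first claim now follows from Lemma 3.1(ii).

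Since $\lambda_k\le1$, we also have $\prod_{N\le k<2N}\lambda_k\ge\chi^{2N}$. Hence $\sum_{N\le k<2N}\lambda_k\ge N\chi^2$, and Lemma 3.1(iii) gives (6). ∎

**Theorem 4.1.** Let $g_i\in\mathcal S_{\mu,L}$ for all $i$, and let the initial data be arbitrary.

(i) If $0\le\phi\le\phi_*$, then $x^k$ converges to a Pareto optimum, and
$$U(x^N)\le(2k_0/N)^{\rho\chi^2/(3\kappa)}\,U(x^0)\qquad(N\ge k_0).$$

(ii) If $0\le\phi<\phi_*$, then $x^k$ converges R-linearly, and
$$U(x^N)\le\exp\Big(-\frac{\rho\chi\,(1-\phi/\phi_*)}{3m\kappa}\,N\Big)U(x^0)\qquad(N\ge k_0).$$

**Proof.** By (2), (4) and Lemma 2.1,
$$\operatorname{tr}B_i^N+(1-\phi/\phi_*)\sum_{k<N}Z_i^k\le(k_0+N)L\qquad(N\ge0). \tag{7}$$

(i) Since $Z_i^k\le\operatorname{tr}B_i^k$, we have $M_k\le3\kappa N$ whenever $k<2N$ and $N\ge k_0$. By (6), doubling the index multiplies $U$ by at most $e^{-\rho\chi^2/(3\kappa)}$. Applying this at $k_0,2k_0,4k_0,\dots$ and using the monotonicity of $U(x^k)$ gives the bound. Lemma 2.2 gives convergence.

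(ii) By (7), the arithmetic mean of $M_0,\dots,M_{N-1}$ is at most $3m\kappa/(1-\phi/\phi_*)$. Two applications of the arithmetic–geometric mean inequality, together with Lemma 4.2, give
$$\frac1N\sum_{k<N}\frac{\lambda_k}{M_k}\ge\Big(\prod_{k<N}\frac{\lambda_k}{M_k}\Big)^{1/N}\ge\frac{\chi(1-\phi/\phi_*)}{3m\kappa}.$$
Now apply Lemmas 3.1(iii) and 2.2. ∎

**Remark 4.1.** The proof of (i) also covers variable parameters with $0\le\phi_i^k\le\cos^2(s^k,y_i^k)$. This safeguard does not require knowledge of $\kappa$.

The next theorem identifies two features that a counterexample must have. It involves the following hypothesis from [11].

**Condition 4.1.** There is $\sigma>0$ such that $B_i^k\succeq\sigma I$ for all $i$ and $k$.

**Theorem 4.2.** Let $g_i\in\mathcal S_{\mu,L}$ for all $i$, and let $0\le\phi<1$.

(i) If all $h_i$ are differentiable and Condition 4.1 holds, then $x^k$ converges to a Pareto optimum.

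(ii) If $x^k\to\bar x$ and all $g_i$ are $C^2$ near $\bar x$, then $\bar x$ is a Pareto optimum.

**Proof.** (i) The $f_i$ are convex and differentiable, hence $C^1$. The iterates are bounded by Lemma 2.2. By Lemma 3.1, $\lambda_k$ is bounded away from zero, so $\alpha_k\to0$ and $d^k\to0$.

Put $e^k=d^k/\|d^k\|$ and $\varepsilon_k=|\alpha_k|/\|d^k\|$. Convexity of $h_i$ gives
$$\nabla f_i(x^k)^Td^k\le\alpha_k-\tfrac12q_i^k\|d^k\|^2 .$$
Hence $q_i^k=O(1/\|d^k\|)$ and $\nabla f_i(x^k)^Te^k\le-\varepsilon_k$ for all $i$.

The secant equation gives $(e^k)^TB_i^{k+1}e^k\le L$. Let $\varpi$ be a common modulus of continuity of the $\nabla f_i$ on a sufficiently large ball. For $0<t\le1$,
$$\frac{\alpha_{k+1}}t\le\max_i\frac{\theta_i^{k+1}(te^k)}t\le\max_i\nabla f_i(x^{k+1}+te^k)^Te^k+\frac{Lt}2\le-\varepsilon_k+\varpi(t+\|d^k\|)+\frac{Lt}2 .$$
Letting $k\to\infty$ and then $t\to0$ shows that $\varepsilon_k\to0$.

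Suppose that $U(x^k)\ge U_\infty>0$ for all $k$. By Lemma 3.1(i), $\max_iZ_i^k\ge\mu U_\infty/(\varepsilon_k\|d^k\|)$ for large $k$. Summing (5) over $i$ then gives
$$\sum_i(\operatorname{tr}B_i^{k+1}-\operatorname{tr}B_i^k)\le mL+\frac1{\|d^k\|}\Big(O(1)-\frac{(1-\phi)\mu U_\infty}{2\varepsilon_k}\Big)\to-\infty .$$
This contradicts positivity of the traces. Hence $U(x^k)\to0$, and Lemma 2.2 applies.

(ii) Fix $i$ and put $A=\nabla^2g_i(\bar x)$. Formula (3) is invariant under
$$(B,s,y)\mapsto(A^{-1/2}BA^{-1/2},\,A^{1/2}s,\,A^{-1/2}y).$$
In the new variables, $\|y_i^k-s^k\|=o(\|s^k\|)$. By (4), the transformed trace eventually increases by at most $2$ per step. Thus $M_k=O(k)$, and (6) gives $U(x^k)\to0$. ∎

## 5 Nonconvergence analysis

Until Corollary 5.2 we take $n=2$ and $m=1$, and we fix $\phi\in(\phi_*,1]$. Choose $r>1$ and $\vartheta\in(0,1)$ such that
$$r^2<\kappa,\qquad \phi\gamma^2\vartheta^3>1,\qquad\text{where }\gamma=\frac{r^2+1}{2r}.$$
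This is possible because $\gamma^2\to1/\phi_*$ as $r^2\to\kappa$. Multiplying $g$, $h$ and $B^0$ by the same positive constant does not change the iterates. We may therefore assume in the proofs that $\mu<1<r^2<L$.

Put $c=(r^2-1)/(2r)$ and define, with indices read modulo 2,
$$\begin{aligned}
a_0&=(r,1)^T,& p_0&=(1,-r)^T,& D_0&=\operatorname{diag}(1,r^2),& \ell_0(x)&=x_1-x_2,\\
a_1&=(1,r)^T,& p_1&=(-r,1)^T,& D_1&=\operatorname{diag}(r^2,1),& \ell_1(x)&=x_2-x_1 .
\end{aligned}$$
Write $[\cdot,\cdot]$ for the determinant of two vectors. Direct calculation gives
$$\begin{gathered}
p_j^Ta_j=0,\qquad p_0^Tp_1=-2r,\qquad \ell_j(a_j)=r-1,\qquad D_ja_j=ra_{j+1},\\
a_{j+1}=\gamma a_j+cp_{j+1},\qquad [a_j,p_j]^2=\gamma^2[a_j,p_{j+1}]^2 .
\end{gathered}\tag{8}$$
Let
$$h_*(x)=\max\{p_0^Tx,\ p_1^Tx\}.$$
Its gradient is $p_j$ wherever $\ell_j>0$. Its derivative in the direction $(1,1)^T$ equals $1-r<0$ everywhere.

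Our iterates will make a short step and then a long step nearly along $a_0$, then the same along $a_1$, and so on. Each long step crosses the kink of $h_*$. Each change of direction multiplies the large eigenvalue of $B^k$ by about $\phi\gamma^2>1$, which keeps the method from moving along the kink.

We need two planar formulas. Suppose that $Bs=y$, let $\nu$ be a unit vector orthogonal to $y$, and put $\beta=\nu^TB\nu$. Then $s$ and $\nu$ are $B$-conjugate, so
$$B^{-1}=\frac{ss^T}{s^Ty}+\frac{\nu\nu^T}\beta,\qquad e^TBe\ge\beta\,\frac{[s,e]^2}{[s,\nu]^2}\quad(e\in\mathbb R^2). \tag{9}$$
Next, for any positive definite $B$ and any $\nu\perp y$, the update (3) satisfies
$$\nu^TB^+\nu=\nu^TB\nu-(1-\phi)\frac{(\nu^TBs)^2}{s^TBs}\ge\phi\,\nu^TB\nu. \tag{10}$$

We shall construct points $x^k$ and prospective gradients $v^k$. Throughout, $s^k=x^{k+1}-x^k$, $y^k=v^{k+1}-v^k$, and the matrices follow (3). Call step $k$ *admissible* if

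- $s^k>0$;
- $y^k=E_ks^k$ for a diagonal matrix $E_k$ with diagonal entries in $(\mu,L)$;
- $(s^k)^Ty^k\le(s^k)^TB^ks^k$.

When $\nabla g(x^k)=v^k$, the vector $s^k$ solves the subproblem of Step 2 exactly when
$$-v^k-B^ks^k\in\partial h(x^{k+1}). \tag{11}$$

**Lemma 5.1.** Suppose that all steps of a convergent sequence $(x^k,v^k)$ are admissible and satisfy (11) for a convex function $h$. Then there is $g\in\mathcal S_{\mu,L}$ with $\nabla g(x^k)=v^k$ such that Algorithm 3.1, applied to $g+h$, generates this sequence with unit steps.

**Proof.** By a *filling* of an interval we mean a $C^\infty$ function on it that takes values in $[\mu,L]$, is symmetric about the midpoint, and equals $1$ near the endpoints. Fillings exist with any prescribed mean in $(\mu,L)$.

For $l=1,2$, the intervals $[x_l^k,x_l^{k+1}]$ have disjoint interiors. On each of them let $G_l''$ be a filling with mean $(E_k)_{ll}$, and put $G_l''=1$ elsewhere. Set $g(x)=G_1(x_1)+G_2(x_2)$, choosing the integration constants to match the first gradient. Then $g\in\mathcal S_{\mu,L}$ and $\nabla g(x^k)=v^k$ for all $k$.

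The symmetry of the fillings gives
$$g(x^{k+1})-g(x^k)-(v^k)^Ts^k=\tfrac12(s^k)^Ty^k .$$
By (11), $d^k=s^k$. Consequently
$$f(x^{k+1})-f(x^k)=\alpha_k+\tfrac12(s^k)^T(y^k-B^ks^k)\le\alpha_k\le\rho\alpha_k,$$
so the unit step is accepted. ∎

**Lemma 5.2.** There is $\beta_0>0$ with the following property. Let $B^1$ be positive definite, with $B^1a_0=D_0a_0$ and $p_1^TB^1p_1\ge\beta_0\|p_1\|^2$. Let $v^1=-T_0a_1$ with $\frac1{2c}\le T_0\le\frac1c$. Then these data extend to a sequence $(x^k,v^k,B^k)_{k\ge1}$ such that:

(i) $\ell_1(x^1)>0$, and every step is admissible and satisfies (11) with $h=h_*$;

(ii) $B^k\succeq\mu I$ for all $k\ge1$;

(iii) $x^k\to\bar x$ and $v^k\to\bar v$, where $\bar v_1+\bar v_2<r-1$.

**Proof.** Let $\eta>0$ be small, and put $\delta_j=\eta^3\vartheta^j$ and $\beta_0=\delta_0^{-3}$. The constants in $O(\cdot)$ below depend only on $r$ and $\vartheta$. Thus one sufficiently small $\eta$ works for all $j$.

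At stage $j\ge0$, with $k=2j+1$, we shall have constructed $x^k$, $v^k$, $B^k$ and
$$s^k=-(B^k)^{-1}(v^k+p_j),\qquad x^{k+1}=x^k+s^k,$$
but not yet $v^{k+1}$. We maintain three properties.

(a) For some $u=a_j+\sigma p_j$ with $|\sigma|\le\eta$, we have $B^ku=D_ju$. Moreover $\beta:=\nu^TB^k\nu\ge\delta_j^{-3}$, where $\nu$ is a unit vector orthogonal to $D_ju$.

(b) $\ell_j(x^k)<0$ and $\ell_j(x^{k+1})=\delta_j$.

(c) $\|v^k\|\le\|a_1\|/c$ and $\|v^k+D_js^k\|\le\eta^2(1-\vartheta^{j+1})$.

For $j=0$, property (a) holds with $u=a_0$. By (8) and (9), $s^1=(T_0/r)a_0+O(\delta_0^3)$, which gives (c). Choose $x^1$ so that $\ell_0(x^1+s^1)=\delta_0$. Then $\ell_0(x^1)<0$ for small $\eta$, so (b) holds.

Assume that stage $j$ is complete. Abbreviate $\delta=\delta_j$, $D=D_j$, $B=B^k$, $s=s^k$ and $P=v^k+p_j$. By (c), $P=O(1)$.

*The long step.* By (9),
$$s=Tu-\frac{\nu^TP}\beta\,\nu=Tu+O(\delta^3),\qquad T=-\frac{u^TP}{u^TDu}=O(1).$$
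Property (b) gives $\ell_j(s)>\delta$, while $\ell_j(u)=r-1+O(\eta)$. Hence $T>0$ and $1/T=O(1/\delta)$. It follows that $s/T=a_j+O(\eta)$, and in particular $s>0$.

The matrix $B-D$ annihilates $u$, and $\beta\ge\nu^TD\nu$. Therefore $B\succeq D$ and $0\le s^T(B-D)s\le(\nu^TP)^2/\beta=O(\delta^3)$. Thus
$$\frac1{s^TBs}=O(\delta^{-2}),\qquad \frac{s^TBs}{s^TDs}=1+O(\delta). \tag{12}$$

We set $y^k=\tau Ds$, with $\tau>0$ still to be chosen. Let $\nu'$ be a unit vector orthogonal to $Ds$. By (8), we may orient $\nu$ and $\nu'$ so that both equal $p_{j+1}/\|p_0\|+O(\eta)$.

By (10), the number $\beta'=\nu'^TB^{k+1}\nu'$ does not depend on $\tau$. Using $Bs=-P$, (9), (10) and (12), we get
$$\beta'\ge\beta\,\frac{[u,\nu']^2}{[u,\nu]^2}-O(\delta^{-2})\ge(1-O(\eta))\,\beta. \tag{13}$$
Also, by (c) and (8),
$$\nu'^TP=\nu'^T(p_j+v^k+Ds)=-\frac{2r}{\|p_0\|}+O(\eta)<0 .$$

*The short step.* Define $s^{k+1}=-(B^{k+1})^{-1}(v^{k+1}+p_j)$. Since $v^{k+1}+p_j=P+y^k$, formula (9) gives
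$$s^{k+1}=\omega s-\frac{\nu'^TP}{\beta'}\,\nu',\qquad \omega=\frac{s^TBs}{\tau\,s^TDs}-1. \tag{14}$$
We use $\tau$ to choose the direction of this step. For a parameter $\sigma'\in[-\eta,\eta]$, put $u'=a_{j+1}+\sigma'p_{j+1}$. By (8),
$$u'=c_1\frac sT+c_2\nu',\qquad c_1=\gamma+O(\eta),\qquad c_2=c\|p_0\|+O(\eta).$$
Let $t=-\nu'^TP/(c_2\beta')$, so that $0<t=O(\delta^3)$. Choose $\tau$ so that $\omega=tc_1/T$. Then (12) and (14) give
$$s^{k+1}=tu',\qquad 0<\omega=O(\delta^2),\qquad \tau=1+O(\delta).$$
Step $k$ is admissible because $\omega>0$ and $\tau$ is close to $1$. Moreover, $B^{k+1}-\tau D$ annihilates $s$ and $\beta'\ge L$, so $B^{k+1}\succeq\tau D\succeq\mu I$.

Set $y^{k+1}=D_{j+1}s^{k+1}$. Step $k+1$ is admissible because $u'>0$ and
$$u'^TB^{k+1}u'\ge c_2^2\beta'\ge u'^TD_{j+1}u'.$$
Both steps satisfy (11), with subgradient $p_j$, since
$$\ell_j(x^{k+1})=\delta>0,\qquad \ell_j(x^{k+2})=\delta+O(\delta^3)>0. \tag{15}$$

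*Growth of the matrix.* We have $B^{k+2}u'=D_{j+1}u'$. A unit vector $\nu''$ orthogonal to $D_{j+1}u'$ equals $\pm p_j/\|p_0\|+O(\eta)$. By (10), (9), (8) and (13),
$$\nu''^TB^{k+2}\nu''\ge\phi\beta'\,\frac{[s,\nu'']^2}{[s,\nu']^2}\ge(\phi\gamma^2-O(\eta))\,\beta\ge\vartheta^{-3}\beta\ge\delta_{j+1}^{-3}.$$
Thus (a) holds at stage $j+1$ for every $\sigma'\in[-\eta,\eta]$.

*Choice of $\sigma'$.* The estimates above and (c) give
$$v^{k+2}=v^k+Ds+O(\delta)=O(\eta^2). \tag{16}$$
By (9), the next step $s^{k+2}=-(B^{k+2})^{-1}(v^{k+2}+p_{j+1})$ satisfies
$$s^{k+2}=T'u'+O(\delta^3),\qquad T'=-\frac{\sigma'\|p_0\|^2+O(\eta^2)}{u'^TD_{j+1}u'} .$$
The quantity
$$\ell_{j+1}(x^{k+2}+s^{k+2})=T'\,(r-1+O(\eta))-\delta+O(\delta^3)$$
is continuous in $\sigma'$, because $\tau$, $t$, $u'$ and the updates are. It is negative at $\sigma'=\eta$. At $\sigma'=-\eta$ it exceeds a fixed positive multiple of $\eta$, and hence exceeds $\delta_{j+1}$. Choose $\sigma'$ so that it equals $\delta_{j+1}$.

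Together with (15), this gives (b) at stage $j+1$. It also forces $T'=O(\delta)$, so $s^{k+2}=O(\delta)$. By (16),
$$\|v^{k+2}+D_{j+1}s^{k+2}\|\le\eta^2(1-\vartheta^{j+1})+O(\eta^3\vartheta^j)\le\eta^2(1-\vartheta^{j+2}).$$
This and (16) give (c), and the induction is complete.

The steps $s^{2j+2}$ and $s^{2j+3}$ are $O(\delta_j)$, so $x^k$ and $v^k$ converge. By (c), $\|\bar v\|\le\eta^2$, which proves (iii) for small $\eta$. ∎

**Theorem 5.1.** Let $0<\mu<L$, $\phi_*<\phi\le1$ and $\rho,\zeta\in(0,1)$.

(i) For every positive definite $B^0\in\mathbb R^{2\times2}$, there are $g\in\mathcal S_{\mu,L}$, a maximum $h$ of finitely many affine functions, and $x^0\in\mathbb R^2$ with the following property. Algorithm 3.1, applied to $f=g+h$, takes only unit steps, satisfies Condition 4.1, and converges to a nonstationary point.

(ii) If $B^0=bI$ with $b$ sufficiently large, one may take $h=\|\cdot\|_1$.

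**Proof.** In both parts we put finitely many steps in front of the sequence of Lemma 5.2, keeping $h=h_*$ near $\bar x$. Condition 4.1 then follows from Lemma 5.2(ii). The limit is nonstationary because
$$f'(\bar x;(1,1)^T)=\bar v_1+\bar v_2+1-r<0 .$$

*Proof of (ii).* Take $v^0=-a_1/c$ and, using (8),
$$s^0=-\frac{v^0+p_1}b=\frac\gamma{cb}\,a_0,\qquad y^0=D_0s^0 .$$
Then $v^1=-c^{-1}(1-\gamma r/b)a_1$, and (10) gives $p_1^TB^1p_1\ge\phi b\|p_1\|^2$. For large $b$, this step is admissible and Lemma 5.2 applies. Put $x^0=x^1-s^0$. Since $\ell_1(x^1)>0$, condition (11) holds for $k=0$. Lemma 5.1 now gives an example with $h=h_*$.

To obtain the $\ell_1$ norm, use the isometric coordinates
$$\tilde x_1=\frac{x_1-x_2}{\sqrt2},\qquad \tilde x_2=R+\frac{x_1+x_2}{\sqrt2},$$
with $R$ so large that $\tilde x_2\ge1$ along the sequence. On $\{\tilde x_2>0\}$, the function $h_*$ is a positive multiple of $\|\tilde x\|_1$ plus an affine function. Use this expression everywhere and move the affine function into $g$. Neither change affects the iterates. Finally, the rescaling $f\mapsto t^{-2}f(t\,\cdot)$ preserves $\mu$, $L$ and the matrices, and a suitable $t>0$ makes the coefficient of the norm equal to one.

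*Proof of (i).* We index the run from $-K$, and denote the given initial matrix by $B^{-K}$. The steps $-K,\dots,0$ will be parallel to $a_0$. Their purpose is to make $B^1$ large.

*The matrices.* Let $\bar d=a_0^TD_0a_0/\|a_0\|^2\in(1,r^2)$. Choose
$$1=\tau_0<\tau_{-1}<\dots<\tau_{-K}<L/r^2 .$$
Put $E_k=\tau_k\bar dI$ for even $k<0$, and $E_k=\tau_kD_0$ for the other $k\le0$. Obtain $B^{k+1}$ from $B^k$ using the pair $(a_0,E_ka_0)$. In particular, $B^1a_0=D_0a_0$.

The matrices $C^k=B^k-B^ka_0a_0^TB^k/(a_0^TB^ka_0)$ are positive semidefinite. By (3),
$$C^{k+1}=C^k+\phi\,(a_0^TB^ka_0)\,z_kz_k^T,$$
where $z_k$ is the vector $z$ of that update. For $-K<k<0$, we have $a_0^TB^ka_0\ge\|a_0\|^2$ and
$$z_k=\pm\frac{(D_0-\bar dI)a_0}{a_0^TD_0a_0}.$$
Up to sign, this is a fixed nonzero multiple of $p_0$. Since $p_0^Tp_1\neq0$, the number $p_1^TB^1p_1\ge p_1^TC^1p_1$ grows at least linearly in $K$. Fix $K\ge2$ so large that Lemma 5.2 applies, and take its sequence with $T_0=1/c$.

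Put $e_k=(E_k-B^k)a_0$. For $-K<k\le0$,
$$e_k^Ta_0=(\tau_k-\tau_{k-1})\bar d\,\|a_0\|^2<0 .$$
We may assume that $\tau_{-K}$ was chosen so that $e_{-K}^Ta_0\ne0$.

*The points and the function $h$.* For $k=0,-1,\dots,-K$, in this order, we choose $t_k$ with $t_k\,e_k^Ta_0<0$ and set
$$x^k=x^{k+1}-t_ka_0,\qquad v^k=v^{k+1}-t_kE_ka_0 .$$
The matrices do not depend on the $t_k$. The subgradient required by (11) is
$$\xi^{k+1}=-v^{k+1}+t_ke_k .$$
Let $X_k$ be the compact closure of $\{x^l:l\ge k\}$. We maintain the condition
$$(e_k^Ta_0)\;e_k^T(x-x^{k+1})>0\qquad(x\in X_{k+2}). \tag{17}$$
It holds for $k=0$, because $e_0=(1-\tau_{-1})ra_1<0$ and $x-x^1\ge s^1>0$ on $X_2$.

Start with $h=h_*$. By (17) and compactness, for large $|t_k|$ the affine function
$$x\mapsto h(x^{k+1})+(\xi^{k+1})^T(x-x^{k+1})$$
is strictly below $h$ on $X_{k+2}$. Replace $h$ by its maximum with this function. Then (11) holds at step $k$. It remains true at all later steps, since $h$ has only increased and its values at the later iterates are unchanged. Also, $h$ is unchanged near $\bar x$.

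If $k>-K$, then $t_k>0$ and step $k$ is admissible. Since $x-x^k=t_ka_0+(x-x^{k+1})$, taking $t_k$ large also ensures (17) for $k-1$.

*The first step.* If $t_{-K}>0$, this step is admissible too, and Lemma 5.1 finishes the proof.

Suppose that $t_{-K}<0$. Take $|t_{-K}|$ so large that, in addition, $x^{-K}>\bar x$, $x^{-K}\notin\operatorname{conv}X_{-K+1}$, and
$$\frac{v_l^{-K}-\bar v_l}{x_l^{-K}-\bar x_l}\in(\mu,L)\qquad(l=1,2).$$
This is possible because these quotients tend to the diagonal entries of $E_{-K}$. Apply Lemma 5.1 to the steps $k>-K$, and also place fillings with these means on the intervals $[\bar x_l,x_l^{-K}]$. Then $\nabla g(x^{-K})=v^{-K}$.

By separation, we can add to the maximum defining $h$ one more affine function that is strictly below $h$ on $X_{-K+1}$ and arbitrarily large at $x^{-K}$. This preserves (11) and makes $\alpha_{-K}$ arbitrarily negative. Choose it so that $(1-\rho)|\alpha_{-K}|\ge\frac L2\|s^{-K}\|^2$. Then
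$$f(x^{-K+1})-f(x^{-K})\le\alpha_{-K}+\tfrac L2\|s^{-K}\|^2\le\rho\alpha_{-K},$$
so the first unit step is accepted as well. ∎

**Corollary 5.1.** Let $h$, $x^0$ and $B^0$ be as in either part of Theorem 5.1. There is $\varepsilon>0$ such that, for every $N$, some $g_N\in C^\infty\cap\mathcal S_{\mu,L}$ gives
$$U(x^N)\ge\varepsilon\,U(x^0)>0$$
when Algorithm 3.1 is applied to $f_N=g_N+h$.

**Proof.** Since $U(x^k)$ is nonincreasing, it suffices to treat large $N$. Work in the coordinates of the construction, with the run indexed from $0$. Replace all the fillings between $x_l^N$ and $\bar x_l$ by a single filling with the same overall mean. Only finitely many fillings remain, so the resulting function $g_N$ is $C^\infty$. The first $N$ steps are unchanged, and $\nabla g_N(\bar x)=\bar v$.

For all small $t>0$, independently of $N$,
$$f_N(\bar x+t(1,1)^T)\le f_N(\bar x)+t(\bar v_1+\bar v_2+1-r)+Lt^2 .$$
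Also $f_N(x^N)-f_N(\bar x)\to0$ as $N\to\infty$. Hence $U(x^N)$ is bounded away from zero. On the other hand, for any fixed $\xi\in\partial h(x^0)$, strong convexity gives $U(x^0)\le\|\nabla g(x^0)+\xi\|^2/(2\mu)$, which does not depend on $N$. ∎

**Corollary 5.2.** Fix $n\ge2$, $m\ge1$, $0<\mu<L$, $\phi\in[0,1]$, $\rho,\zeta\in(0,1)$, and initial matrices $B_i^0=bI$ with any $b>0$. The following statements are equivalent.

(i) $\phi\le4\kappa/(\kappa+1)^2$.

(ii) For all $g_i\in\mathcal S_{\mu,L}$, all convex $h_i$ and all $x^0$, Algorithm 3.1 converges to a Pareto optimum.

(iii) There is a sequence $\varepsilon_k\to0$ such that $U(x^k)\le\varepsilon_kU(x^0)$ for all $k$, all $g_i\in C^\infty\cap\mathcal S_{\mu,L}$, all convex $h_i$ and all $x^0$.

**Proof.** By Theorem 4.1, (i) implies (ii) and (iii). If (i) fails, take the planar functions $g$ and $h$ from Theorem 5.1(i) or Corollary 5.1, respectively, and set
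$$g_i(x)=g(x_1,x_2)+\frac\mu2\sum_{l>2}x_l^2,\qquad h_i(x)=h(x_1,x_2).$$
Start with the extra coordinates equal to zero. The matrices remain block diagonal, and the planar iterates and values of $U$ are reproduced. Hence (ii) and (iii) fail. ∎

**Remark 5.1.** For $n\ge3$ and $m\ge2$, the objectives in the nonconvergent example can be made to conflict. Add $(-1)^ix_3$ to $g_i$. This adds $|d_3|$ to the subproblem, so the iterates do not change, and the Pareto set becomes a nondegenerate segment.

## 6 Conclusion

For smooth parts in $\mathcal S_{\mu,L}$ and $n\ge2$, the convergence conclusion of Peng and Yao extends to exactly those parameters $\phi\in[0,1]$ with $\phi\le4\kappa/(\kappa+1)^2$. In that range it needs neither second derivatives nor Condition 4.1. Outside it, Condition 4.1 does not prevent convergence to a nonstationary point, and $C^\infty$ smoothness does not restore a uniform rate.

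Our examples are tailored to the initial data, and we do not claim failure from an open set of starting points. We also do not claim that the constants in Theorem 4.1 are sharp. Whether the convergence at $\phi=\phi_*$ is always R-linear is left open.
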